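# Real-time value iteration for the adaptive control of denumerable average-cost Markov systems

Claude

*Autonomous unpublished manuscript*

We give a value-iteration policy that, at each stage, performs one backup at the current state and uses no forced exploration. With any estimator that is strongly consistent, uniformly over states and actions, the policy is almost surely average-cost optimal in two settings:

- bounded costs, when the optimal finite-horizon averages converge uniformly to a constant and the number of states visited grows sublinearly;
- every stabilizable Markovian multiclass queueing network with linear holding costs.

For a known model with costs in $[0,1]$ and a known bound $B\ge1$ on the span of the relative value function, the underlying recursion has expected excess cost $O(BR\log n)$ over $n$ stages. Here $R$ is the expected number of states visited. In the worst case over finite models, only the logarithm can be improved.

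**Key Words.** Average-cost Markov decision processes, Nonstationary value iteration, Real-time dynamic programming, Adaptive policies, Queueing networks.

## 1. Introduction

Acosta-Abreu and Hernández-Lerma [2] showed that an adaptive controller need not solve the optimality equation in advance. Under a scrambling condition, it may combine any strongly consistent estimator with the nonstationary value iteration (NVI) of Federgruen and Schweitzer [10]. Their scheme and its successors [7, 14] still update every state at every stage. On a denumerable state space, that is an infinite computation.

The natural remedy is to update only the state that the system occupies. For shortest-path and discounted costs this is real-time dynamic programming [5, 17]. For average cost there is a basic obstacle. Subtracting a wrong estimate of the optimal cost from all values is harmless, but subtracting it only at visited states changes the decisions. Too low an estimate keeps the controller wandering. Too high an estimate lets it settle on a poor policy and never look elsewhere.

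We resolve this with a feedback rule for the estimate. Its analysis is a deterministic inequality, valid along every path (Theorem 3.2). From it we obtain a general adaptive control theorem (Theorem 3.6), with the following consequences.

- The conclusions of [2] hold with one backup per stage, under the hypotheses of [2] with a compact action set, and also under weaker recurrence conditions (Corollary 3.7).
- In a stabilizable queueing network with linear costs, a cubic MaxWeight rule, corrected by a table that is updated at the current state, attains the exact optimal average cost. The controller needs no stability margin and no convergence rate for its estimator (Theorem 4.1).

Section 5 gives lower bounds and discusses earlier work.

**The decision model.** The state space $S$ is denumerable, and $A(x)$ is the set of actions available in state $x$. The cost $c(x,a,\theta)\ge0$ and the transition law $p(y|x,a,\theta)$ depend on a parameter in a set $T$. The true value $\theta$ is fixed and unknown; $\theta'$ denotes an arbitrary value. The state and action at stage $n$ are $X_n$ and $A_n$. Policies may be randomized and may depend on the history. Put

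$$P_{\theta'}v(x,a)=\sum_y p(y|x,a,\theta')v(y),\qquad Q_{\theta'}v(x)=\min_{a\in A(x)}\{c(x,a,\theta')+P_{\theta'}v(x,a)\}.$$

We assume that the minima used below are attained by measurable selectors, as they are for finite action sets or under the conditions of [2]. The operator $Q_{\theta'}$ is monotone and commutes with the addition of constants. A *backup* is its evaluation at one state.

DEFINITION 1.1. A policy is *optimal*, with optimal cost $k(\theta)$, if for every initial state the averages $n^{-1}\sum_{s<n}c(X_s,A_s,\theta)$ converge almost surely (a.s.) to $k(\theta)$, while under every policy their lower limit is a.s. at least $k(\theta)$.

For bounded costs, this implies optimality for the expected average cost.

**Statement of the problem.** Given estimators $\hat\theta_n$, and using only one backup per stage, made at $X_n$, find (A) an optimal policy and (B) a sequence that converges to $k(\theta)$. For (B) we shall use

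$$\hat k_n=\frac1n\sum_{s<n}c(X_s,A_s,\hat\theta_s).$$

## 2. Preliminaries

The iteration starts from a function $W:S\to[0,\infty)$ known to the controller. For bounded costs we take $W=0$, and for queueing networks $W(x)=\sum_i x_i^3$.

ASSUMPTION 2.1. There are constants $0<\kappa<1$ and $0<\alpha\le1\le M$, not necessarily known, such that, with $\psi=(1+W)^\kappa$:

(a) $Q_\theta W\le W-\alpha\psi+M$;

(b) $c(x,a,\theta)\le M\psi(x)$;

(c) $|W(y)-W(x)|\le M\psi(x)$ whenever $p(y|x,a,\theta')>0$ for some $a$ and $\theta'$.

Part (a) asks for one stabilizing action in each state. Other actions may be destabilizing. With $W=0$, the assumption says only that the costs are bounded.

The error of a parameter value is

$$\varepsilon(\theta')=\sup_{x,a}\Big\{\frac{|c(x,a,\theta')-c(x,a,\theta)|}{1+c(x,a,\theta)}+\sum_y|p(y|x,a,\theta')-p(y|x,a,\theta)|\Big\}.$$

The next two assumptions concern the process under the policy in use.

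ASSUMPTION 2.2. The estimator $\hat\theta_n$ is determined by the observations up to stage $n$, and $\varepsilon(\hat\theta_n)\to0$ a.s.

ASSUMPTION 2.3. For each $r$, the number of distinct states among $X_0,\dots,X_n$ at which $W\le r$ is a.s. $o(n)$.

Assumption 2.3 is automatic if $S$ is finite, or more generally if $W$ has finite sublevel sets.

Write $\operatorname{sp}u=\sup u-\inf u$. A pair $(\gamma,h)$ is a *supersolution* if $h-W$ is bounded and $Q_\theta h\le h+\gamma$. Then $\gamma\ge0$, since $Q_\theta h\ge\inf h$. Let $k_W(\theta)$ be the infimum of $\gamma$ over all supersolutions. In the applications we shall prove that $k_W(\theta)$ is the optimal cost.

Under Assumption 2.1, if $v=W+u$ with $u$ bounded, then

$$|c(x,a,\theta')-c(x,a,\theta)|+|P_{\theta'}v(x,a)-P_\theta v(x,a)|\le\varepsilon(\theta')\,\big(2M\psi(x)+\operatorname{sp}u\big).\tag{1}$$

Put $\varepsilon_*=\alpha/(8M)$.

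LEMMA 2.4. *Let Assumption 2.1 hold, and let $\varepsilon(\theta')\le\varepsilon_*$. Let $v=W+u$ with $\operatorname{sp}u\le B$, and let $a$ attain the minimum in $Q_{\theta'}v(x)$. Then*

(a) $Q_{\theta'}v(x)-v(x)\le M+B-\tfrac34\alpha\psi(x)$;

(b) $P_\theta W(x,a)-W(x)\le M+B-\tfrac12\alpha\psi(x)$.

(c) *Moreover, if $(\gamma,h)$ is a supersolution with $\operatorname{sp}(h-W)\le H$, then*

$$Q_{\theta'}h\le h+\gamma+5M\alpha^{-1}(M+H)\,\varepsilon(\theta').$$

Proof. By (1), $Q_{\theta'}W\le W+M-\frac34\alpha\psi$. Part (a) follows because $Q_{\theta'}v\le Q_{\theta'}W+\sup u$. Next,

$$c(x,a,\theta')+P_{\theta'}W(x,a)\le Q_{\theta'}v(x)-\inf u\le Q_{\theta'}W(x)+B,$$

and a second use of (1) gives (b).

For (c), if $\alpha\psi(x)\ge2(M+H)$, then (a) gives $Q_{\theta'}h(x)\le h(x)$. At the other states, apply (1) to $h$. ∎

## 3. The real-time NVI policy

The basic recursion keeps a table $u_s$, a *floor* $F_s$ and a *level* $g_s$. The level is the current estimate of the optimal cost.

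DEFINITION 3.1. A *run of width* $B\ge1$ starts with $u_0\equiv0$ and $F_0=g_0=0$. Its stages are numbered from $0$. At stage $s$, given a parameter value $\theta_s$, put $v_s=W+u_s$, choose an action $A_s$ that attains the minimum in $Q_{\theta_s}v_s(X_s)$, and set

$$\delta_s=\big[Q_{\theta_s}v_s(X_s)-v_s(X_s)-g_s\big]^+,\tag{2}$$

$$F_{s+1}=\max\{F_s,\ u_s(X_s)+\delta_s-B\},\qquad u_{s+1}=\max\{u_s+\delta_s1_{\{X_s\}},\ F_{s+1}\},\tag{3}$$

$$g_{s+1}=\Big[g_s+\frac1{s+1}\Big(2\delta_s-\frac{8BR_{s+1}}{s+2}\Big)\Big]^+.\tag{4}$$

We say that $X_s$ is *raised* if $\delta_s>0$. The number of distinct states raised before stage $t$ is $R_t$.

Only the entries of raised states are stored. An entry is read as the larger of its stored value and the floor. Thus each stage requires one backup and changes at most one stored entry.

By induction,

$$F_s\le u_s\le F_s+B,\qquad u_s\le u_{s+1}\le u_s+\delta_s.\tag{5}$$

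The negative term in (4) replaces forced exploration. It lowers the level until the states in use are raised, which makes the neglected states more attractive.

The controller can also compute

$$Z_t=\sum_{s<t}\big[v_s(X_{s+1})-P_{\theta_s}v_s(X_s,A_s)\big],\qquad L_t=Z_t+8BR_t\Big(2+\log\frac t{R_t}\Big).\tag{6}$$

The last term is $0$ if $R_t=0$. It increases with $t$, and with $R_t\in[0,t]$.

THEOREM 3.2. *Let $\gamma\ge0$ and $\operatorname{sp}(h-W)\le B$. Suppose that at every stage $s<t$ of a run of width $B$ we have $\delta_s\le2B$ and*

$$Q_{\theta_s}v_s(X_s)\le h(X_s)+\gamma+\sup(v_s-h).\tag{7}$$

*Then*

$$\sum_{s<t}c(X_s,A_s,\theta_s)+W(X_t)-W(X_0)\le t\gamma+L_t.\tag{8}$$

*Condition (7) holds, in particular, if $Q_{\theta_s}h\le h+\gamma$.*

Proof. The last assertion follows from monotonicity. We prove (8) in two steps.

*Step 1: the level bounds the cost.* By (2), the choice of $A_s$ and (5),

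$$c(X_s,A_s,\theta_s)\le g_s+2\delta_s+v_s(X_s)-v_{s+1}(X_{s+1})+Z_{s+1}-Z_s.$$

By (4),

$$g_s+2\delta_s\le(s+1)g_{s+1}-sg_s+\frac{8BR_{s+1}}{s+2}.$$

Since $R_{s+1}\le\min(s+1,R_t)$ for $s<t$, we have

$$\sum_{s<t}\frac{R_{s+1}}{s+2}\le R_t\Big(1+\log\frac t{R_t}\Big).$$

Sum over $s<t$ and use $v_0=W\le v_t$. This shows that (8) follows from

$$tg_t\le t\gamma+8BR_t.\tag{9}$$

*Step 2: proof of (9).* We may suppose that $g_t>\gamma$. Let $m<t$ be the last index with $g_m\le\gamma$; it exists because $g_0=0$. Add a constant to $h$ so that $u^*=h-W$ takes values in $[0,B]$. Put $\mu=\sup(u_{m+1}-u^*)$, so that $\mu\le F_{m+1}+B$.

We claim that $u_s\le u^*+\mu$ for $m<s\le t$. Suppose this holds for some $s$ with $m<s<t$. If $\delta_s=0$, the table does not change. Otherwise (7) and $g_s>\gamma$ give

$$u_s(X_s)+\delta_s=Q_{\theta_s}v_s(X_s)-W(X_s)-g_s\le u^*(X_s)+\mu.$$

Hence $F_{s+1}\le\max(F_s,\mu)$. Both $F_s$ and $\mu$ are at most $u^*+\mu$ everywhere, so the claim holds for $s+1$.

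Consequently, during the stages $m+1,\dots,t-1$, each state is raised by a total of at most $B+\mu-F_{m+1}\le2B$. Also $\delta_m\le2B$. Therefore

$$D_s:=2\sum_{i=m}^s\delta_i\le8BR_{s+1},\qquad m\le s<t.$$

At these stages $g_{s+1}>\gamma\ge0$, so the positive part in (4) has no effect. Summation by parts gives

$$g_t-g_m=\sum_{s=m}^{t-1}\frac{D_s-8BR_{s+1}}{(s+1)(s+2)}+\frac{D_{t-1}}{t+1}\le\frac{8BR_t}{t+1}.$$

This proves (9). ∎

When a bound on the span is known, a single run already gives finite-time guarantees.

COROLLARY 3.3. *Let $W=0$, and let all costs lie in $[0,1]$. Suppose that the optimality equation $Q_\theta h=h+k(\theta)$ has a solution with $\operatorname{sp}h\le B$, where $B\ge1$. Use one run of width $B$.*

(a) *If $\varepsilon(\theta_s)\le\varepsilon$ for all $s<n$, then*

$$E\sum_{s<n}c(X_s,A_s,\theta)\le nk(\theta)+8B(2+\log n)\,ER_n+5Bn\varepsilon.$$

(b) *Let $S$ and the action set $A$ be finite, the costs known, and $T$ the set of all transition laws. For $0<\eta<1$, put $\ell=\log(2|S||A|n/\eta)$. Consider the laws that lie within $\ell_1$-distance $\sqrt{2|S|\ell/N_s(x,a)}$ of the empirical law at each pair $(x,a)$ that has been tried $N_s(x,a)\ge1$ times. Let $\theta_s$ minimize $Q_{\theta'}v_s(X_s)$ among them. Then, with probability at least $1-2\eta$,*

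$$\sum_{s<n}c(X_s,A_s,\theta)\le nk(\theta)+CB|S|\sqrt{|A|n\ell},$$

*where $C$ is an absolute constant.*

Proof. In both cases $\delta_s\le1+B\le2B$.

(a) We have $Q_{\theta_s}h\le h+k(\theta)+2B\varepsilon$ and $EZ_n\le nB\varepsilon$. True and estimated costs differ by at most $2\varepsilon$. Now apply (8).

(b) An empirical law on $S$ based on $m$ samples has $\ell_1$-error at least $r$ with probability at most $2^{|S|}e^{-mr^2/2}$ [24]. So, with probability at least $1-\eta$, the true law is a candidate at all stages $s<n$. On this event $Q_{\theta_s}v_s(X_s)\le Q_\theta v_s(X_s)$, and (7) holds with $\gamma=k(\theta)$.

On the same event, $Z_n$ is at most a martingale with increments bounded by $B$, plus

$$B\sum_{s<n}\sqrt{\frac{2|S|\ell}{\max\{1,N_s(X_s,A_s)\}}}\le3B|S|\sqrt{2|A|n\ell}.$$

By Azuma's inequality, the martingale is at most $B\sqrt{2n\ell}$ with probability at least $1-\eta$. Finally, $R_n(2+\log(n/R_n))\le2\sqrt{nR_n}\le2\sqrt{n|S|}$. ∎

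In general, no suitable width is known. Too small a width excludes good supersolutions, and too large a width magnifies the estimation error. The observable quantity $L_t$ detects the second danger.

DEFINITION 3.4. Divide time into consecutive *epochs* of lengths $N=1,2,4,\dots$. The *real-time NVI policy* begins each epoch with a new run, whose width $B_N$ is the least power of two that is at least $(\log_22N)^4$.

If a run of width $B>1$ has $L_t>N/B$ after $t$ stages, it is *interrupted*, and a new run of width $B/2$ begins. Every run stops at the end of its epoch. At each stage the run uses the current estimate $\hat\theta_n$.

LEMMA 3.5. *Let Assumptions 2.1 and 2.2 hold under the real-time NVI policy. There is a constant $q$ such that, a.s., $W(X_n)=O(\log^qn)$ and*

$$\sum_{s<n}\big[w_s(X_{s+1})-P_\theta w_s(X_s,A_s)\big]=O(\sqrt n\log^qn),$$

*both when $w_s=W$ and when $w_s$ is the function $v$ in use at stage $s$.*

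Proof. Put $U=(1+W)^{1-\kappa}$. On every possible transition,

$$|U(y)-U(x)|\le|W(y)-W(x)|/\psi(x)\le M.$$

By concavity, $P_\theta U-U\le(1-\kappa)(P_\theta W-W)/\psi$.

Call stage $s$ *high* if $\alpha\psi(X_s)>4(M+B)$, where $B$ is the width then in use. Let $n_0$ be a random time from which $\varepsilon(\hat\theta_s)\le\varepsilon_*$. By Lemma 2.4(b), at each high stage $s\ge n_0$ the conditional mean increment of $U$ is at most $-\eta$, where $\eta=(1-\kappa)\alpha/4$.

Put $\zeta_s=U(X_{s+1})-P_\theta U(X_s,A_s)$. The Azuma–Hoeffding inequality gives

$$\Pr\Big\{\sum_{s=m}^{n-1}\zeta_s>\eta(n-m)+r\Big\}\le e^{-2\eta r/M^2}.$$

Take $r=2M^2\eta^{-1}\log n$. By the Borel–Cantelli lemma, a.s., for all large $n$, none of these events occurs for any $m<n$.

For such an $n$, let $m\in[n_0,n]$ be the least index such that all stages in $[m,n)$ are high. Then $U(X_n)\le U(X_m)+O(\log n)$. Either $m=n_0$, or stage $m-1$ is not high and $\psi(X_{m-1})=O(\log^4n)$. In both cases $U(X_n)$ is bounded by a fixed power of $\log n$. This proves the first assertion.

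The summands in the second assertion are martingale differences. They are bounded by the predictable quantity $2M\psi(X_s)+B$, which is eventually below a fixed power of $\log s$. Delete the finitely many terms for which this fails. Azuma's inequality and the Borel–Cantelli lemma then give the result, after $q$ is increased. ∎

THEOREM 3.6. *Let Assumptions 2.1–2.3 hold under the real-time NVI policy. Then, a.s.,*

$$\limsup_{n}\frac1n\sum_{s<n}c(X_s,A_s,\theta)\le k_W(\theta).$$

*If these averages converge, then $\hat k_n$ has the same limit.*

Proof. Fix a supersolution $(\gamma,h)$, put $H=\operatorname{sp}(h-W)$, and fix a power of two $b\ge\max(H,M,2)$. We argue along a path on which Lemma 3.5 and Assumptions 2.2 and 2.3 hold. Let $\varepsilon_N$ be the largest estimation error in the epoch of length $N$. Take $N$ so large that $\varepsilon_N\le\varepsilon_*$ and $B_N\ge b$.

*Step 1: for large $N$, a run of width $b$ is never interrupted.* Sum Lemma 2.4(b) over the stages of such a run and use Lemma 3.5. This gives

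$$\tfrac\alpha2\sum_s\psi(X_s)\le(M+b)N+o(N).$$

By (1) and Lemma 3.5, uniformly over the run,

$$Z_t\le o(N)+\varepsilon_N\sum_s\big(2M\psi(X_s)+b\big)=o(N).$$

Since $g_s\ge0$, Lemma 2.4(a) shows that only states with $\alpha\psi\le2(M+b)$ can be raised. Assumption 2.3 therefore gives $R_t=o(N)$. Hence $L_t\le o(N)$ uniformly over the run, and the threshold $N/b$ is not crossed.

*Step 2: the cost of an epoch.* By Step 1, every run in a late epoch has width $B\ge b$. Lemma 2.4(a) gives $\delta_s\le M+B\le2B$. By Lemma 2.4(c), Theorem 3.2 applies with

$$\gamma_N=\gamma+5M\alpha^{-1}(M+H)\varepsilon_N$$

in place of $\gamma$.

Consider the first $t\ge1$ stages of such a run. Apply (8) to the first $t-1$ of them, for which $L_{t-1}\le N/B$. The last stage adds $O(\psi(X_{t-1}))$ to the left side of (8), and by Lemma 3.5 this is at most a power of $\log N$.

An epoch contains $O(\log\log N)$ runs. Their widths are distinct powers of two, all at least $b$. So if the epoch begins at stage $m$, then for every $n$ up to its end,

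$$\sum_{s=m}^{n-1}c(X_s,A_s,\hat\theta_s)+W(X_n)-W(X_m)\le(n-m)\gamma_N+\frac{2N}b+o(N).$$

Summing over the epochs gives $\limsup\hat k_n\le\gamma+4/b$. Let $b\to\infty$, and then let $\gamma\downarrow k_W(\theta)$ along a sequence. Both assertions now follow from

$$|c(X_s,A_s,\hat\theta_s)-c(X_s,A_s,\theta)|\le\varepsilon(\hat\theta_s)\big(1+c(X_s,A_s,\theta)\big).\qquad∎$$

We can now solve problems (A) and (B) for bounded costs.

COROLLARY 3.7. *Let the costs be bounded, take $W=0$, and let Assumption 2.2 hold. Suppose that*

(i) *$m^{-1}Q_\theta^m0$ converges uniformly to a constant $k(\theta)$;*

(ii) *the number of distinct states visited up to stage $n$ is a.s. $o(n)$.*

*Then the real-time NVI policy is optimal, and $\hat k_n\to k(\theta)$ a.s.*

*Conditions (i) and (ii) hold under every policy if the sets $A(x)$ are compact, $c$ and $p$ are continuous in $a$ (the latter in $\ell_1$), and the scrambling condition of [2] holds: for some $\rho>0$,*

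$$\sum_y\min\{p(y|x,a,\theta),\,p(y|x',a',\theta)\}\ge\rho\quad\text{for all }x\ne x'\text{ and all admissible }a,a'.$$

Proof. Put $\gamma_m=\sup Q_\theta^m0/m$ and

$$h_m=\min_{0\le j<m}\big(Q_\theta^j0-j\gamma_m\big).$$

Monotonicity gives $Q_\theta h_m\le h_m+\gamma_m$. Hence $k_W(\theta)\le k(\theta)$.

For the lower bound, put $\bar h=m^{-1}\sum_{j<m}Q_\theta^j0$. For every action,

$$c+P_\theta\bar h\ge\bar h+Q_\theta^m0/m.$$

By the martingale strong law, under every policy the lower limit of the average cost is a.s. at least $\inf Q_\theta^m0/m$. Let $m\to\infty$ and apply Theorem 3.6.

Under the scrambling condition the optimality equation has a bounded solution ([11]; [2, Lemma 2.4]), and this implies (i).

For (ii) we may assume that $S$ is infinite. Fix two state-action pairs with different states, and a finite set $G_0$ that has probability at least $1-\rho/2$ from each of them. By scrambling, $p(G_0|x,a,\theta)\ge\rho/2$ for all $x$ and $a$.

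Given $\eta>0$, compactness provides finite sets $G_0\subset G_1\subset\cdots$ such that $p(G_{i+1}|x,a,\theta)\ge1-\eta$ for $x\in G_i$. Let $\phi_i$ be the upper frequency of visits outside $G_i$. The martingale strong law gives $\phi_{i+1}\le\eta+(1-\rho/2)\phi_i$, so $\limsup_i\phi_i\le2\eta/\rho$.

At most $|G_i|+(\phi_i+o(1))n$ distinct states are visited up to stage $n$. Since $\eta$ is arbitrary, (ii) follows. ∎

With a compact action set, the continuity and consistency hypotheses of [2] imply Assumption 2.2. The corollary also covers every finite model whose optimal cost does not depend on the initial state, including periodic ones.

## 4. Queueing networks

Consider a network with $d$ buffers, so that $S=\{0,1,\dots\}^d$. Write $|x|=\sum_ix_i$. There are finitely many activities, and activity $j$ serves buffer $i(j)$. An action is a set of activities, chosen from a fixed family $A$.

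At each stage at most one event occurs, independently of the past.

- With probability $\lambda_i$, a job arrives at buffer $i$.
- With probability $\mu_{jl}$, there is a completion of type $(j,l)$, where $0\le l\le d$. If $j$ belongs to the chosen action and buffer $i(j)$ is not empty, one job moves from $i(j)$ to $l$, or leaves if $l=0$. Otherwise nothing happens.

The parameter is $\theta=(\lambda,\mu)$. The cost is $c(x)=\sum_ic_ix_i$, with known $c_i>0$. This is the usual uniformized model of preemptive scheduling, and it allows flexible servers and a choice of routes.

Let $\mathbf e_i$ be the unit vectors, and let $\mathbf e_0=0$. The network is *stabilizable* if some convex combination of the vectors

$$m(a)=\lambda+\sum_{j\in a}\sum_l\mu_{jl}(\mathbf e_l-\mathbf e_{i(j)}),\qquad a\in A,$$

has all its coordinates negative. For a standard open multiclass network, this holds when every station has load less than one.

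THEOREM 4.1. *Let the true network be stabilizable, and take $W(x)=\sum_ix_i^3$.*

(a) *If $\hat\theta_n\to\theta$ a.s., then the real-time NVI policy is optimal, and $\hat k_n\to k(\theta)$ a.s.*

(b) *If $\|\hat\theta_n-\theta\|=O(n^{-r}\log n)$ a.s., where $0<r\le1/2$, then there is a constant $q$ such that, a.s.,*

$$\sum_{s<n}c(X_s)\le nk(\theta)+O(n^{1-r}\log^qn).$$

(c) *If $\theta$ is known and the interruption test is omitted, then the table has $O(\log^{2d}n)$ entries at stage $n$, and*

$$E\sum_{s<n}c(X_s)\le nk(\theta)+O(\log^{2d+6}n).$$

For example, if the events are observed even when they have no effect, their empirical frequencies satisfy (b) with $r=1/2$.

In the rest of this section we suppress $\theta$. The letters $C$ and $\eta$ denote positive constants that depend only on the network and may change from line to line.

Let $W_b(x)=\sum_ix_i^b$ for $b=2,3$. An activity whose buffer is empty contributes a nonnegative term to $\nabla W_b(x)\cdot m(a)$. Hence

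$$PW_b(x,a)-W_b(x)\le\nabla W_b(x)\cdot m(a)+C(1+|x|^{b-2}).$$

Stabilizability gives

$$\min_aPW_b(x,a)-W_b(x)\le C-\eta|x|^{b-1}.\tag{10}$$

Thus $W=W_3$ satisfies Assumption 2.1 with $\kappa=2/3$. Assumption 2.3 is automatic, and $\varepsilon(\theta')\le2\|\theta'-\theta\|_1$. It remains to identify $k_W$, and for this we need estimates on the optimality equation.

LEMMA 4.2. *There are $k\ge0$ and $h\ge0$ such that $Qh=h+k$ and*

$$\eta|x|^2-C\le h(x)\le C(1+|x|^2),\qquad0\le h(x+\mathbf e_i)-h(x)\le C(1+|x|).$$

Proof. Let $V_\beta$ be the optimal $\beta$-discounted cost, and let $f_\beta$ be an optimal stationary policy. Put

$$h_\beta=V_\beta-V_\beta(0),\qquad k_\beta=(1-\beta)V_\beta(0),\qquad\Delta_\beta(x)=\max_i\,[V_\beta(x+\mathbf e_i)-V_\beta(x)],$$

and let $\bar c=\max_ic_i$.

Apply the same action and the same event to two states that differ by one extra job. The resulting states are equal, or again differ by one extra job in the same system. Induction in value iteration therefore shows that $V_\beta$ is nondecreasing and $\Delta_\beta\le\bar c/(1-\beta)$. The same coupling gives

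$$\Delta_\beta(x)\le\bar c+\beta P\Delta_\beta(x,f_\beta(x)).\tag{11}$$

*Upper bound on $h_\beta$.* By (10), a multiple $\tilde W$ of $W_2$ satisfies $Q\tilde W\le\tilde W+C$ everywhere, and $Q\tilde W\le\tilde W-1$ outside a finite set $G$ containing $0$. The first inequality gives $k_\beta\le C$. Following a minimizing policy until it reaches $G$, the second gives

$$h_\beta\le\tilde W+m_\beta,\qquad\text{where }m_\beta=\max_Gh_\beta.$$

Let $I$ be the set of buffers from which no chain of possible completions leads out of the network. Then $\sum_{i\in I}m_i(a)\ge0$ for every $a$, so stabilizability forces $I=\emptyset$. From each state of $G$, some finite sequence of actions therefore empties the network with probability at least $\eta$. Using it gives $m_\beta\le C+(1-\eta)m_\beta$. Thus $0\le h_\beta\le C(1+|x|^2)$, uniformly in $\beta$.

*Increments.* Put $U_\beta=\sqrt{1+h_\beta}$, so that $U_\beta\le C(1+|x|)$. Under $f_\beta$ we have $\beta Ph_\beta=h_\beta+k_\beta-c$. By Jensen's inequality,

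$$\beta PU_\beta\le\sqrt{U_\beta^2+k_\beta-c}\le U_\beta-\frac{c-k_\beta}{2U_\beta}\le U_\beta-\eta\tag{12}$$

outside a finite set $G'$ that does not depend on $\beta$.

By (11) and (12), the function $\Phi=\Delta_\beta-(\bar c/\eta)U_\beta$ satisfies $\Phi\le\beta P\Phi$ outside $G'$. It is bounded above, so $\sup\Phi\le\max(0,\max_{G'}\Phi)\le C$. Hence $\Delta_\beta\le C(1+|x|)$.

*Passage to the limit.* Let $\beta\uparrow1$ along a sequence on which $k_\beta$ and $h_\beta$ converge pointwise. There are finitely many actions and successors, so the limits satisfy $Qh=h+k$ and inherit the bounds above.

Finally, $|X_s|$ changes by at most one per stage. Iterating the optimality equation $\lfloor|x|/2\rfloor$ times and using $h\ge0$ gives

$$h(x)\ge\lfloor|x|/2\rfloor\Big(\tfrac12|x|\min_ic_i-k\Big).\qquad∎$$

LEMMA 4.3. *For every $0<\tau\le1$ there is a supersolution $(k+C\tau,\,h^\tau)$ with*

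$$\operatorname{sp}(h^\tau-W)\le C\log^3(e/\tau).$$

Proof. Let $f$ attain the minimum in $Qh$, and put $U=\sqrt{1+h}$. By Lemma 4.2, $U$ is comparable to $1+|x|$ and has bounded increments. As in (12), under $f$ we have $PU\le U-\eta$ outside a finite set.

By Taylor's formula, for a small fixed $\nu>0$ we have $Pe^{\nu U}\le e^{\nu U}+C$ everywhere under $f$. So $\tilde h=h+\tau e^{\nu U}$ satisfies

$$Q\tilde h\le\tilde h+k+C\tau.$$

By (10), the set $G=\{QW>W\}$ is finite. Choose $C_0\ge0$ such that $h+e^{\nu U}\le W+C_0$ on $G$, and define

$$h^\tau=\min(\tilde h,\ W+C_0).$$

Where $h^\tau=\tilde h$, monotonicity gives $Qh^\tau\le h^\tau+k+C\tau$. Any other state lies outside $G$, and there $Qh^\tau\le QW+C_0\le h^\tau$.

Lastly, $h^\tau-W\le C_0$. The inequality $h^\tau<W$ requires $\tau e^{\nu U}<W$, and hence $|x|\le C\log(e/\tau)$. This bounds the span. ∎

Proof of Theorem 4.1. (a) Lemma 4.3 gives $k_W\le k$. In view of Theorem 3.6, it suffices to show that under every policy the lower limit of the average cost is a.s. at least $k$. Put

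$$Y_n=\sum_{s<n}[h(X_{s+1})-Ph(X_s,A_s)],\qquad\Gamma_n=\sum_{s<n}(1+|X_s|)^2.$$

By Lemma 4.2, the martingale $\sum_s(Y_{s+1}-Y_s)\Gamma_{s+1}^{-3/5}$ is bounded in $L^2$. Kronecker's lemma gives $Y_n=o(\Gamma_n^{3/5})$ a.s.

Suppose that the lower limit is finite, and let $n$ run through a subsequence that attains it. Then $\sum_{s<n}|X_s|=O(n)$. Since $|X_s|$ moves by at most one per stage, $\max_{s\le n}|X_s|=O(\sqrt n)$. Thus $\Gamma_n=O(n^{3/2})$, and $\max_{m\le n}|Y_m|=O(n^{9/10})$.

For fixed $0<\xi<1$, there is an $m\in[(1-\xi)n,n)$ with $|X_m|=O(1/\xi)$. The optimality equation gives

$$\sum_{s<n}c(X_s)\ge mk-h(X_m)+Y_m\ge(1-\xi)nk-o(n).$$

Let $\xi\downarrow0$.

(b) In the epoch of length $N$, use Lemma 4.3 with $\tau=1/N$. For large $N$ the span is $O(\log^3N)$, which is less than $B_N$.

By Lemma 2.4(a), the first run raises only states with $|x|\le C\sqrt{B_N}$. Therefore

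$$R_t\le CB_N^{d/2}=O(\log^{2d}N).\tag{13}$$

By (1) and Lemma 3.5, $|Z_t|=O(N^{1-r}\log^qN)$, after $q$ is increased. So, for large $N$, this run is not interrupted.

Lemma 2.4(c) lets us apply Theorem 3.2 with $\gamma=k+O(N^{-r}\log^4N)$. Summing (8) over the epochs proves (b).

(c) Now $EZ_t=0$. The bound (13) holds surely, and for all large $N$ Theorem 3.2 applies with $\gamma=k+C/N$. In expectation, each such epoch adds to (8) an excess of

$$O\big(B_N^{1+d/2}\log N\big)=O(\log^{2d+5}N).$$

There are $O(\log n)$ epochs, and the finitely many early ones contribute a constant. ∎

## 5. Related results and conclusions

Call a policy *local* if it is told $c(x,\cdot,\theta)$ and $p(\cdot|x,\cdot,\theta)$ whenever it visits $x$, and is told nothing else about $\theta$. It may compute as much as it likes. With exact estimates, our policies are local.

The next result shows that Corollary 3.3(a) is sharp up to the logarithm, and that condition (ii) of Corollary 3.7 cannot be dropped.

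PROPOSITION 5.1. (a) *For $B\ge2$ and $m\ge1$ there is a family of models with $m+1$ states, costs in $\{0,1\}$, $k(\theta)=0$ and $\operatorname{sp}h\le B$, with the following property. Put $n_0=\lfloor(B-1)m/2\rfloor$. For every local policy there is a model in which its expected cost over the first $n_0$ stages is at least $n_0/2$.*

(b) *There is a family of denumerable models with $k(\theta)=0$ and $\operatorname{sp}h=1$ such that every local policy has average cost $1/2$ a.s. in some member.*

Proof. (a) The states are $0,\dots,m$, the initial state is $0$, and $\theta\in\{1,\dots,m\}$. In state $0$, action $i$ leads to $i$ with probability $1/(B-1)$, and otherwise stays at $0$. In state $i\ge1$, the controller may stay or return to $0$. The cost is $0$ in state $\theta$ and $1$ elsewhere. The optimality equation is solved by $h(\theta)=0$, $h(0)=B-1$, and $h=B$ at the other states.

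Until it visits $\theta$, a local policy behaves as it would if all costs were $1$. In that model it visits on average at most $n_0/(B-1)\le m/2$ of the states $1,\dots,m$ during the first $n_0$ stages. So some $\theta$ is missed with probability at least $1/2$.

(b) The states are the finite binary words, and action $a\in\{0,1\}$ leads from $x$ to $xa$. The parameter is a map $\theta:S\to\{0,1\}$. The cost at $xa$ is $1$ if $a\ne\theta(x)$, and all other costs are $0$. Then $h=c$ solves the optimality equation with $k(\theta)=0$.

If the values $\theta(x)$ are independent fair bits, so are the costs that a local policy pays after the first stage. The strong law and Fubini's theorem complete the proof. ∎

*Full sweeps.* The NVI policies of [2, 14] assume uniform ergodicity conditions. Cavazos-Cadena [7] assumes a Lyapunov condition under all policies. Starting value iteration from a Lyapunov function is due to Chen and Meyn [8]; see also [4]. All these schemes update every state. Our policy uses $W$ in the same spirit, and where its table is flat it is a MaxWeight rule of the type introduced in [20].

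*Updates at the current state.* Jalali and Ferguson [16] proposed such updates for finite average-cost models under ergodicity assumptions. Tadepalli and Ok [19] suggested inducing exploration by keeping the estimate of the optimal average optimistic, to our knowledge without a proof of optimality. The convergence theorems for relative value Q-learning [1, 22] require all state-action pairs to be updated with positive frequency.

For finite models with a known span bound, the model-free algorithms of [23, 25] also act greedily and have regret of order $n^{2/3}$ and $\sqrt n$, up to logarithms. Efroni et al. [9] showed that one backup per stage loses little in finite-horizon problems. Corollary 3.3 is an average-cost counterpart of their result, with a planning loss that is logarithmic in $n$.

*Learning on denumerable spaces.* The algorithm of Adler and Subramanian [3] calls an oracle for optimal policies and assumes ergodicity across the parameter set. The algorithm of [26] samples a finite core of states and uses a known stabilizing policy outside it. We know of no earlier proof that backups at the current state alone attain the optimal average cost in an unbounded queueing network.

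*Borrowed ideas.* Charging excess cost to increases in the table is the standard argument of real-time search [9, 17]. One-sided updates against a fixed level are used for energy games [6]. Driving the level by the Bellman error appears in [21], and span truncation in [12]. The confidence sets in Corollary 3.3(b) follow [15]. The drift estimates follow Hajek [13], and quadratic growth of $h$ for networks is familiar from Meyn [18]. The new element is the rule (4), together with the bound (9) that it enforces.

Some limitations remain. The function $W$ must be supplied in advance, although one choice serves all the networks of section 4. Assumption 2.2 is an identifiability hypothesis, as in [2], and we remove it only for finite models with a known span bound. For unbounded costs and arbitrary consistent estimators, optimality is proved almost surely and not in expectation. The bounds of Theorem 4.1 grow exponentially with the number of buffers. Finally, we do not know whether the logarithm in Corollary 3.3(a) is necessary for a policy limited to one backup per stage.
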